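# WHERE IS THE TRUE MODEL IN THE POSTERIOR RANKING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank of the true model when the submodels of a Gaussian linear regression are ordered by spike and slab posterior probability. We allow polynomially many correlated predictors, assuming bounded sparse eigenvalues, a fixed hypervariance, and an accurate variance estimate. Let $\lambda$ be the nominal expected number of false selections, and suppose the true model is sparse with coefficients of constant order. If $\lambda\to\infty$, the rank is $\exp\{(\pi+o_p(1))T\}$, where $T$ is the number of variables misclassified by the highest posterior model and $\pi=3.14159\ldots$. If $\lambda$ has a finite positive limit, the rank has a limit law with infinite mean. In that limit, the conditional probability that the $j$th model is the true one is proportional to the *square* of its posterior probability. We also find how the rank grows when finitely many coefficients are of order $n^{-1/2}$.

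## 1. INTRODUCTION

Consider the linear regression model
$$Y=X\beta_0+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $X$ is a nonrandom $n\times K$ matrix whose columns have squared length $n$. The true model is $\alpha_0=\{k:\beta_{k,0}\ne0\}$. A Bayesian analysis of (1) usually reports the highest posterior model together with several runners-up, in the hope that the true model is among them.

Dey, Ishwaran, and Rao (2008) examined this ordering for fixed $K$ and orthogonal $X$. They compared the posterior probabilities of pairs of overfit and underfit models. They judged the winner by its total risk, the number of variables it misclassifies. Their comparisons lead to a further question. *When the highest posterior model is wrong, how many models are ahead of the true one?*

The answer depends on the nominal expected number $\lambda$ of false selections. We assume that submatrices of the design are well conditioned, that the true model is sparse, and that the variance is well estimated. Section 2.1 gives the exact conditions. Our main findings are as follows.

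1. If the nonzero coefficients are of constant order and $\lambda\to\infty$, the logarithm of the rank is asymptotic to $\pi$ times the total risk. On this scale each error multiplies the rank by $e^\pi\approx23$.
2. For the same coefficients, if $\lambda$ has a finite positive limit, the true model is placed in the list like a draw from the *squared* posterior. Squaring and renormalizing gives lists of bounded size with the stated limiting coverage.
3. If $\lambda$ is bounded away from zero and is $o(\log n)$, each of finitely many coefficients of order $n^{-1/2}$ multiplies the rank by $K^{1+o_p(1)}$.

### 1.1. Related Work

Existing theory mostly asks whether the true model comes first, or whether its posterior probability tends to one. For BIC-like penalties this breaks down near $K=\sqrt n$ (Chen and Chen, 2008; Johnson and Rossell, 2012; Moreno, Girón, and Casella, 2015). Rossell (2022) gives concentration rates and uses expected posterior probabilities as upper bounds on frequentist error rates. We obtain limits rather than bounds, mainly in the range where consistency fails. The rank of the true model has been reported in simulations (Womack et al., 2015), but we know of no limit theory for it. Ferrari and Yang (2015) and Zheng, Ferrari, and Yang (2019) construct confidence sets of models by a different route, inverting tests against a full model.

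In information theory, the rank of the truth in a likelihood ordering is called guesswork (Massey, 1994; Arıkan, 1996). Salamatian et al. (2019) describe it through powers of the ordering distribution when a fixed i.i.d. source is misspecified. Our Theorem 5 is an analogue of their formula. The main results here concern dependent rare errors, and identify the power 2 and the constant $\pi$.

Conditioning on the strength of evidence, as we do in Section 3, follows Berger, Brown, and Wolpert (1994). The sign symmetry used there is of the kind called a Nishimori identity (Nishimori, 2001). The proofs also borrow the Gärtner–Ellis tilting argument, Berman's (1964) separation of strongly and weakly correlated pairs, and the graph-theoretic device of passing to a subgraph of large minimum degree.

### 1.2. Organization of the Paper

Section 2 gives the hierarchy and assumptions. Sections 3 and 4 treat bounded and diverging $\lambda$. Section 5 considers weak coefficients and Section 6 rescaling. Section 7 concludes. Proofs are in the appendixes.

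## 2. THE SPIKE AND SLAB HIERARCHY

For $\alpha\subset\{1,\dots,K\}$ with $|\alpha|\le m$, the nonscaled hierarchy is
$$Y\mid\beta_\alpha,\alpha\sim N(X_\alpha\beta_\alpha,\hat\sigma^2I),\qquad \beta_\alpha\mid\alpha\sim N(0,\gamma I),\qquad \Pi(\alpha)\propto w^{|\alpha|}(1-w)^{K-|\alpha|}.\tag{2}$$
Here $\hat\sigma^2$ is a plug-in estimate and $m\le K$. Taking $m=K$ allows every model. The rescaled hierarchy of Dey et al. gives the same model probabilities as (2) with $\gamma$ replaced by $\gamma\hat\sigma^2/n$.

Put $g=n\gamma/\sigma^2$ in the nonscaled case and $g=\gamma$ in the rescaled case. We always take $w\le1/2$. Define
$$c=\frac{1+g}{g}\Big\{\log(1+g)+2\log\frac{1-w}{w}\Big\},\qquad p=P(\chi_1^2>c),\qquad \lambda=(K-|\alpha_0|)p.$$
Note that $c>1$. With orthogonal $X$, known variance, and $m=K$, a variable is selected when its squared $z$-statistic exceeds $c$. In that case $\lambda$ is exactly the expected number of false selections.

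List the models in order of posterior probability, $P_1\ge P_2\ge\cdots$, breaking ties arbitrarily. Let $\hat\alpha$ be the first model, and put
$$T_n=|\hat\alpha\,\triangle\,\alpha_0|,\qquad R_n=\text{position of }\alpha_0\text{ in the list},\qquad q_j^{(n)}=\frac{P_j^2}{\sum_iP_i^2}.$$
Fix a level $\rho\in(0,1)$. For $s\ge1$, let $\mathcal L_s$ be the shortest initial segment of the list carrying at least a fraction $\rho$ of $\sum_jP_j^s$. Thus $\mathcal L_1$ is the usual credible set.

### 2.1. Assumptions

Theorems 2–4 concern the nonscaled hierarchy with $\gamma$ and $\sigma$ fixed. The quantities $X,K,m,w$, and $\beta_0$ may depend on $n$.

**(A1)** $\log K=O(\log n)$ and $\liminf\lambda>0$.

**(A2)** $m/(\lambda c^3)\to\infty$. For a constant $\kappa$, the eigenvalues of $X_\alpha'X_\alpha/n$ lie in $[1/\kappa,\kappa]$ whenever $|\alpha|\le2m$.

**(A3)** $\alpha_0$ is the disjoint union of a strong set $\alpha_1$ of size $K_1=o(m/c^2)$ and a weak set $\alpha_2$ of fixed size $K_2$. On $\alpha_1$, the $|\beta_{k,0}|$ lie between two positive constants. On $\alpha_2$, they are $O(n^{-1/2})$.

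**(A4)** $\hat\sigma^2/\sigma^2=1+o_p(1/\log n)$.

Under (A1), $c\asymp\log n$. For $w=1/2$ we have $\lambda\asymp K/\sqrt{n\log n}$.

Condition (A2) is a sparse Riesz condition (Zhang and Huang, 2008). It holds with $m=K$ whenever the eigenvalues of $X'X/n$ are bounded above and away from zero. It also permits $K>n$. Individual correlations need not be small, and they need not be summable. The full-model unbiased variance estimator satisfies (A4) if $(n-K)/\log^2n\to\infty$.

## 3. SQUARED POSTERIOR PROBABILITIES

### 3.1. Orthogonal Designs

We begin with a finite-sample result for either hierarchy. Write $\theta_k=\sqrt n\,\beta_{k,0}/\sigma$.

**THEOREM 1.** *Suppose $X'X=nI$, $\hat\sigma=\sigma$, $m=K$, and $g\ge3$. For an absolute constant $C$,*
$$E\sum_j\big|P(R_n=j\mid q^{(n)})-q_j^{(n)}\big|\le C\lambda\Big(\frac1c+\frac1g\Big)+3\sum_{k\in\alpha_0}e^{c/2-\theta_k^2/4}.$$

In the nonscaled case with $K,\gamma,w$, and $\beta_0$ fixed, and at least one zero coefficient, the bound is $O(\lambda/\log n)$. This is of smaller order than $P(R_n>1)\sim\lambda$, so the result is informative even when selection is consistent.

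To see where the square comes from, let $x$ be the log posterior odds for including a noise variable. Near zero its sampling density is nearly proportional to $e^{-x}$. Given $|x|=y$, the sampling odds of a wrong decision are therefore about $e^{-y}/e^{y}=e^{-2y}$. The posterior reports them as $e^{-y}$.

### 3.2. Correlated Designs

**THEOREM 2.** *Assume (A1)–(A4), $K_2=0$, and $\lambda\to\lambda_0\in(0,\infty)$. Then $(R_n,q^{(n)})$ converges in distribution in $\mathbb N\times\ell^1$ to a pair $(R,q)$ whose law depends only on $\lambda_0$. Moreover:*

*(i) $P(R=j\mid q)=q_j$ for every $j$.*

*(ii) $|\mathcal L_2|=O_p(1)$ and $\liminf P(\alpha_0\in\mathcal L_2)\ge\rho$. If the last member of $\mathcal L_2$ is retained at random, so that the conditional expected $q^{(n)}$-mass of the list is $\rho$, then the coverage converges to $\rho$. In contrast, $|\mathcal L_1|\to\infty$ in probability.*

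*(iii) $P(R=1)=e^{-\lambda_0}$, and as $j\to\infty$,*
$$P(R=j)=j^{-2}\exp\big\{(4+o(1))\sqrt{\lambda_0\log j}\big\}.$$
*In particular, $ER=\infty$.*

In the limit, then, a runner-up with half the posterior probability of the winner is one quarter as likely to be true. The list $\mathcal L_2$ requires no knowledge of $\lambda_0$.

## 4. THE RANK WHEN ERRORS ARE NUMEROUS

For $s>1$ define
$$F(s)=\int_{-\infty}^{\infty}\log(1+e^{sx})\,e^{-x}dx=\int_0^\infty\frac{v^{-1/s}}{1+v}\,dv=\frac{\pi}{\sin(\pi/s)}.\tag{3}$$
This function is strictly convex, its derivative ranges over $(-\infty,1)$, and its minimum is $F(2)=\pi$.

**THEOREM 3.** *Assume (A1)–(A4), $K_2=0$, and $\lambda\to\infty$. Then:*

*(i) $T_n/\lambda\to1$ in probability, and*
$$\frac{\log R_n}{T_n}\ \xrightarrow{\ p\ }\ \pi .$$

*(ii) $P(\alpha_0\in\mathcal L_s)$ tends to one if $1\le s<2$, and to zero if $s>2$.*

*(iii) $\lambda^{-1}\log|\mathcal L_s|$ converges in probability to $F(s)-sF'(s)$ if $s>1$, and to infinity if $s=1$.*

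So for any $\eta>0$, the top $e^{(\pi+\eta)\lambda}$ models contain the truth with probability tending to one, and the top $e^{(\pi-\eta)\lambda}$ miss it with probability tending to one. The usual credible set covers the truth, but its log-size is larger than necessary by an unbounded factor.

The difficulty in the proof is that exponentially many models compete with the truth, and under correlation their scores are not sums of individual contributions. Lemma 3 in Appendix A bounds the effect of all interacting groups of variables at once.

## 5. LOCAL ASYMPTOTICS AND UNDERFITTING

Dey et al. showed that the nonscaled highest posterior model discards coefficients of order $n^{-1/2}$. Each such omission adds one to the total risk. Its effect on the rank is much larger.

**THEOREM 4.** *Assume (A1)–(A4) and $K_2\ge1$. Then*
$$\log R_n=(1+o_p(1))\min_{s>1}\Big\{\frac{\pi\lambda}{\sin(\pi/s)}+\frac{sK_2c}{2}\Big\}.$$

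If $\lambda=o(\log n)$, then $\log K\sim c/2$ and $R_n=K^{K_2+o_p(1)}$. If $\lambda/\log n\to\infty$, we recover $\log R_n\sim\pi\lambda$. Thus one weak coefficient affects the rank as much as order $\log n$ false selections do.

**Remark 1.** The same proofs give Theorems 2–4 for the normalized BIC-type weights $\exp\{-\mathrm{RSS}_\alpha/(2\hat\sigma^2)-c|\alpha|/2\}$, for any penalty $c\ge\log n$ satisfying (A1)–(A4).

## 6. RESCALING

Under rescaling with fixed hyperparameters, $c$ does not grow. For orthogonal designs the sizes of the nonzero coefficients then cease to matter.

**THEOREM 5.** *Consider the rescaled hierarchy with $\gamma,w$ fixed, $X'X=nI$, $\hat\sigma=\sigma$, and $m=K\to\infty$. If $|\alpha_0|=o(K)$, then in probability*
$$\frac{T_n}{K}\to p,\qquad \frac{\log R_n}{K}\to I(c):=\min_{s>0}E\log\big(1+e^{s(\chi_1^2-c)/2}\big).$$
*Furthermore, $I(c)/p\to\pi$ as $c\to\infty$.*

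## 7. DISCUSSION

The square law does not conflict with the calibration of the posterior under its own prior. That calibration averages over true coefficients near the selection threshold. When all nonzero coefficients are strong, every close decision concerns a noise variable, and the posterior understates the evidence.

For the same reason, the coverage in Theorem 2 is not uniform in $\beta_0$. Theorem 4 shows that one weak coefficient removes the truth from every list of bounded length. The theorem explains how to read a posterior ranking under strong signals. It does not give a confidence set valid for all coefficients.

Three questions remain open. We have not treated coefficients of intermediate size under correlation, or the rescaled hierarchy under correlation. Nor have we found the limiting coverage of $\mathcal L_2$ in the generality of Theorem 3.

## APPENDIX A: Proofs

Write $G=X'X/n$ and $\xi=X'Y/(\sigma\sqrt n)$. For a vector $x$ and a set $S$, write $x(S)=\sum_{k\in S}x_k$. The constant $C$ may change from line to line.

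**Proof of Theorem 1.** Let $d=g/(1+g)\ge3/4$ and $y_k=|\xi_k^2-c|/2$. By orthogonality,
$$\Pi(\alpha\mid Y)\propto\exp\{-d\,y(\alpha\triangle\hat\alpha)\}.$$
Hence $y$ determines $q^{(n)}$ and the order of the sets $\alpha\triangle\hat\alpha$. Under the normalized squared posterior, the events $k\in\alpha\triangle\hat\alpha$ are independent with probabilities $\psi_k=(1+e^{2dy_k})^{-1}$.

Under the sampling law given $y$, the events $k\in\alpha_0\triangle\hat\alpha$ are also independent, with probabilities $\psi_k'$, say. Coupling coordinatewise and applying Jensen's inequality, we may bound the left side of the theorem by $2\sum_kE|\psi_k'-\psi_k|$.

For $k\in\alpha_0$, both $E\psi_k$ and $E\psi_k'$ are at most $Ee^{(c-\xi_k^2)/2}=2^{-1/2}e^{c/2-\theta_k^2/4}$.

For $k\notin\alpha_0$, the variable $(\xi_k^2-c)/2$ has density
$$f(x)=\sqrt{2/\pi}\;e^{-x-c/2}(c+2x)^{-1/2}\,1\{x>-c/2\},\tag{A.1}$$
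and $f(0)\le Cp$. Therefore
$$E|\psi_k'-\psi_k|\le\int_0^\infty|f(y)-e^{-2dy}f(-y)|\,dy .$$
After division by $f(0)$, the two terms in the integrand are
$$e^{-y}(1+2y/c)^{-1/2}\quad\text{and}\quad e^{-(2d-1)y}(1-2y/c)^{-1/2}1\{y<c/2\}.$$
Each is within $C(1/c+1/g)$ of $e^{-y}$ in $L^1(0,\infty)$. To see this, use the mean value theorem on $y\le c/4$, and note that the remaining integrals are $O(ce^{-c/8})$. ∎

### A.1. Three Lemmas

Assume (A1)–(A4). Setting the weak coefficients to zero changes the mean of $Y$ by a vector of bounded length, so the two laws are mutually contiguous. Convergence in probability, including (A4), transfers between them. We therefore work throughout under the law with those coefficients set to zero, while still ranking $\alpha_0=\alpha_1\cup\alpha_2$. Note that $m\le n$ and $K\sqrt c\,e^{-c/2}\asymp\lambda c$.

With $\tau=\sigma^2/\hat\sigma^2$, the log posterior is, up to a constant,
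$$\ell(\alpha)=\frac\tau2\,\xi_\alpha'\Big(G_\alpha+\frac{I}{\tau g}\Big)^{-1}\xi_\alpha-\frac12\log\det(I+\tau gG_\alpha)+|\alpha|\log\frac w{1-w}.$$
For $S\subset\alpha_1^c$ with $|S|\le m':=m-K_1$, put $h(S)=\ell(\alpha_1\cup S)-\ell(\alpha_1)$.

For $k\notin\alpha_1$, let $\tilde X_k$ be the residual of column $k$ after projection on the columns in $\alpha_1$. Put $v_k=\|\tilde X_k\|^2/n$ and $z_k=\tilde X_k'\varepsilon/\|\tilde X_k\|$. Then $z\sim N(0,\Gamma)$ for a correlation matrix $\Gamma=(r_{jk})$. After enlarging $\kappa$, the eigenvalues of $\Gamma_S$ lie in $[1/\kappa,\kappa]$ for $|S|\le m$.

Let $\Delta=\Gamma-I$. Choose a constant $A\ge2$ such that $\Omega=\{\max_kz_k^2\le Ac\}$ has $P(\Omega^c)\le K^{-10}$.

**LEMMA 1.** *There are constants $\delta_n\to0$ and $c_k$, with $\max_k|c_k-c|=O(1)$ and $\sum_k|c_k-c|=o(K)$, such that the following holds. Put*
$$x_k=\tfrac12(z_k^2-c_k),\qquad h_0(S)=\tfrac12z_S'\Gamma_S^{-1}z_S-\tfrac12\sum_{k\in S}c_k,\qquad B_S=\frac{e^{h_0(S)}}{\sqrt{\det\Gamma_S}}.$$
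*With probability tending to one,*
$$h_0(S)-2\delta_n|S|\le h(S)\le\log B_S\quad\text{for all }|S|\le m',\tag{A.2}$$
$$\sum_{\alpha\not\supset\alpha_1}e^{\ell(\alpha)-\ell(\alpha_1)}\le e^{-\lambda c^2}.\tag{A.3}$$

Since $\det\Gamma_S\le1$ and $\Gamma_S^{-1}\succeq I-\Delta_S$, we also have, for every $z$,
$$x(S)-\tfrac12z_S'\Delta_Sz_S\le h_0(S)\le\log B_S.\tag{A.4}$$

**Proof.** Let $\eta=1/(\tau g)=O_p(1/n)$, and let the subscript 1 denote $\alpha_1$. Block inversion gives
$$h(S)=\tfrac\tau2\zeta_S'H_S^{-1}\zeta_S-\tfrac12\log\det H_S-\tfrac12(c+o_p(1))|S|,$$
where
$$H_S=G_S+\eta I-G_{S1}(G_{11}+\eta I)^{-1}G_{1S},\qquad \zeta_k=\xi_k-G_{k1}(G_{11}+\eta I)^{-1}\xi_1.$$
Replacing $\eta$ by zero changes $H_S$ by $O_p(1/n)$ in operator norm. Since $\|\xi_1\|=O_p(\sqrt{nK_1})$, it changes $\zeta_k$ by $O_p(\sqrt{K_1/n})=o_p(1/c)$. Both bounds are uniform.

At $\eta=0$ we have $\zeta_k=\sqrt{v_k}z_k$, and $H_S$ has entries $\sqrt{v_jv_k}\,r_{jk}$. By (A4) and the definition of $\Omega$, there is a sequence $\delta_n\to0$ such that, with probability tending to one, every $h(S)$ is within $\delta_n|S|$ of
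$$\tfrac12z_S'\Gamma_S^{-1}z_S-\tfrac12\log\det\Gamma_S-\tfrac12\sum_{k\in S}(c+\log v_k).$$
This gives (A.2) with $c_k=c+\log v_k-2\delta_n$. For the weights of Remark 1, the determinant and $\log v_k$ are absent, and (A.2) holds with $c_k=c-2\delta_n$.

We have $v_k\in[1/\kappa,1]$. For $|J|\le m$, the matrix $G_{J1}G_{11}^{-1}G_{1J}\preceq G_J$ has rank at most $K_1$, so $\sum_{k\in J}(1-v_k)\le\kappa K_1$. Summing over blocks gives $\sum_k|c_k-c|=o(K)$.

For (A.3), let $Q_\alpha$ be the squared length of the projection of $Y/\sigma$ on the columns in $\alpha$. Let $\chi_\alpha$ be the squared length of the projection of $\varepsilon$ on the columns in $\alpha\cup\alpha_1$. With probability tending to one,
$$\ell(\alpha)\le\tfrac\tau2Q_\alpha-(c/2-C)|\alpha|\ \text{ for all }\alpha,\qquad \ell(\alpha_1)\ge\tfrac\tau2Q_{\alpha_1}-CcK_1.$$
Also $Q_\alpha-Q_{\alpha_1}\le\max_u(2u'\varepsilon-\|u\|^2)$, where $u$ ranges over the vectors $X_\alpha b-X\beta_0/\sigma$. If $\alpha\not\supset\alpha_1$, then $\|u\|^2\ge a_0n$ for a constant $a_0>0$. Hence
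$$Q_\alpha-Q_{\alpha_1}\le\frac{\chi_\alpha}{1-1/c}-\frac{a_0n}{c}.$$
With probability tending to one, $|\tau-1|\le1/c$ and $\max_k(X_k'\varepsilon)^2/n\le Cc$. The latter implies $\chi_\alpha\le Cc(|\alpha|+K_1)$. It follows that
$$\ell(\alpha)-\ell(\alpha_1)\le\tfrac12(1-1/c)\chi_\alpha-(c/2-C)|\alpha|+CcK_1-\frac{a_0n}{4c}.$$
Now $E\exp\{(1-1/c)\chi_j^2/2\}=c^{j/2}$. The exponentials of the right side therefore have expected sum at most $\exp\{Cc(\lambda+K_1)-a_0n/(4c)\}$. Both $\lambda c^2$ and $cK_1$ are $o(n/c)$, so Markov's inequality gives (A.3). ∎

Let $f_s(x)=\log(1+e^{sx})$. For fixed $a>0$ put
$$V=\{k:x_k>-a,\ z_k^2\le Ac\},\qquad F_a(s)=\int_{-a}^\infty f_s(x)e^{-x}dx.$$

**LEMMA 2.** *Fix $s>1$ and $\delta\ge0$.*

*(i) $\lambda^{-1}E\sum_kf_s(x_k+\delta)\to e^\delta F(s)$ and $\lambda^{-1}E\sum_{k\in V}f_s(x_k)\to F_a(s)$. Also $E|V|^2=O(\lambda^2)$.*

*(ii) If $\lambda\to\infty$, then $\lambda^{-1}\sum_{k\in V}f_s(x_k)\to F_a(s)$ in probability.*

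*(iii) If $\lambda\to\lambda_0<\infty$, then $\{x_k:k\in V\}$ converges to a Poisson process with intensity $\lambda_0e^{-x}$ on $(-a,\infty)$, and $c\max_{j\ne k\in V}|r_{jk}|\to0$ in probability.*

*(iv) If each $u_k$ is an odd function of $z_k$ with $|u_k|\le|z_k|1\{k\in V\}$, then $E(u'\Delta u)=o(\lambda)$.*

**Proof.** The density of $x_k$ is (A.1) with $c_k$ in place of $c$. The sum of these densities, divided by $\lambda$, tends to $e^{-x}$ and is at most $Ce^{-x}$ on $x\ge-c/4$. Since $E(e^{x_k};x_k<0)\le Ccp$, the region $x<-c/4$ contributes at most $C\lambda ce^{-(s-1)c/4}=o(\lambda)$ to the first expectation in (i). Dominated convergence gives the two limits in (i).

Call a pair of distinct indices *near* if $|r_{jk}|>1/c$. A row of $\Gamma$ has sum of squares at most $\kappa^2$ over any $m-1$ off-diagonal positions. Thus each index has at most $\kappa^2c^2$ near partners, and
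$$\sum_{j,k}r_{jk}^2\le CK^2/m,\qquad \sum_{j,k}|r_{jk}|\le CK^2/\sqrt m.\tag{A.5}$$
If $j,k\in V$, one of $\pm z_j\pm z_k$ exceeds $2\sqrt{c-C}$. Since $|r_{jk}|\le1-1/\kappa$, for some $\eta>0$ and all large $n$,
$$P(j,k\in V)\le Ce^{-c/(2-1/\kappa)}\le p^{1+\eta}.\tag{A.6}$$

Consider tuples of $l$ distinct indices, with $l$ fixed. Split each tuple into connected components under nearness, and let $r\le1/c$ be the largest absolute correlation between components. Making the components independent changes the joint density on $\{\max z_k^2\le Ac\}$ by a factor $\exp\{O(cr)\}$.

Now sum over tuples the probability that all their indices lie in $V$. A singleton component contributes a factor $O(\lambda)$. A larger component contributes $O(Kc^{2l}p^{1+\eta})=o(\lambda)$. Tuples containing a near pair therefore contribute $o(\lambda^l)$. For the other tuples, assuming independence causes a total error $O(\lambda^lc/\sqrt m)=o(\lambda^l)$, by (A.5).

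Consequently, the $l$th factorial moment measure of $\{x_k:k\in V\}$, divided by $\lambda^l$, converges in total variation to $\prod_{i\le l}e^{-x_i}dx_i$ on $(-a,\infty)^l$. This gives the Poisson limit and the bound on $E|V|^2$. The case $l=2$ gives (ii) for truncations of $f_s$, and first moments remove the truncation. When $\lambda$ is bounded, the same estimates give $E\sum_{j\ne k\in V}\min(1,c|r_{jk}|)\to0$, which completes (iii).

In (iv), near pairs contribute $O(Kc^3p^{1+\eta})=o(\lambda)$. For other pairs, $Eu_k=0$ and the density comparison give $|Eu_ju_k|\le Cc^2p^2|r_{jk}|$. By (A.5), these pairs contribute $O(\lambda^2c^2/m)=o(\lambda)$. ∎

**LEMMA 3.** *For each fixed $\delta>0$ there is a random variable $W\ge1$, with $E(1_\Omega\log W)=o(\lambda)$, such that for all $s\ge1$,*
$$\sum_{|S|\le m}B_S^s\le W^s\prod_k\big(1+e^{s(x_k+\delta)}\big).$$

**Proof.** *Step 1: the inequality.* Extend vectors by zeros. Put
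$$L(b)=b'z-\tfrac12b'\Gamma b,\qquad \nu_S(db)=\prod_{k\in S}(2\pi)^{-1/2}e^{-c_k/2}db_k.$$
Then $B_S=\int e^{L}d\nu_S$, and $Ee^{L(b)}=1$ for each $b$.

Call $b\in\mathbb R^T$ a *core* if $-b_k(\Delta b)_k\ge\delta$ for every $k\in T$. Define
$$W_T=\int_{\text{cores}}e^Ld\nu_T,\qquad W_\emptyset=1,\qquad W=\sum_{|T|\le m}W_T.$$
Given $b\in\mathbb R^S$, choose $T\subset S$ to maximize $-\frac12b_T'\Delta b_T-\delta|T|$. Comparing $T$ with each $T\setminus\{k\}$ shows that $b_T$ is a core. Comparing $T$ with $S$ gives
$$L(b)\le L(b_T)+\sum_{k\in S\setminus T}\big(b_kz_k-\tfrac12b_k^2+\delta\big).$$
Exponentiate, sum over the possible $T$, and integrate:
$$B_S\le\sum_{T\subset S}W_T\prod_{k\in S\setminus T}e^{x_k+\delta}.$$
Minkowski's inequality in $\ell^s$, over the index $S$, gives the stated inequality. It remains to bound $W$. Write $t=|T|$.

*Step 2: long vectors and large sets.* On $\Omega$ we have $L(b)\le\kappa Act-\|b\|^2/(4\kappa)$. Since $\log K=O(c)$, there is a constant $A_1$ such that the integral of $e^L$ over $\|b\|^2>A_1ct$ is at most $K^{-2t}$ on $\Omega$. These integrals sum to $O(1/K)$ over nonempty $T$.

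The ball $\|b\|^2\le A_1ct$ has volume at most $(C\sqrt c)^t$. Its expected contribution, summed over $|T|=t$, is therefore at most $(C\lambda c)^t/t!$. If $t_0=\lceil A_2\lambda c\rceil$ with $A_2$ large, the terms with $t>t_0$ sum to at most $2^{-t_0}=o(1)$.

*Step 3: the remaining cores are rare.* Let $1\le t\le t_0$, and let $b$ be a core in the ball. At least $t/2$ of its coordinates have $b_k^2\le2A_1c$. Each of these has $|(\Delta b)_k|\ge2\eta$, where $\eta=\delta/\sqrt{8A_1c}$.

Form $T_1\subset T$ by independent fair coin tosses, and put
$$\mathcal N=\{k\notin T_1:|(\Delta b_{T_1})_k|\ge\eta\}.$$
For each of the coordinates just described, at least one of the two random halves of $T\setminus\{k\}$ contributes $\eta$ or more in absolute value to $(\Delta b)_k$. By symmetry, and because the toss for $k$ is independent, $P(k\in\mathcal N)\ge1/4$. Hence there is a partition $T=T_1\cup T_2\cup T_3$ with $T_2\subset\mathcal N$ and $|T_2|\ge t/8$.

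The set $\mathcal N$ depends only on $T_1$ and $b_{T_1}$. Any $J\subset\mathcal N$ with $|J|+t\le m$ satisfies $|J|\eta^2\le\kappa^2A_1ct$, so $|J|\le D:=Cc^2t_0$. By (A2), $D+1+t_0\le m$ for large $n$. It follows that $|\mathcal N|\le D$.

Fix the sizes $t_1,t_2,t_3$ of the three parts. List the values of $b$ part by part, in increasing order of index within each part. This gives a point of the ball in $\mathbb R^t$. For each such point there are at most $K^{t_1+t_3}D^{t_2}/(t_1!t_2!t_3!)$ choices of the three sets.

Now integrate over the ball and sum over sizes with $t_2\ge t/8$. Since $D/K=O(c^3p)\to0$, the expected contribution of cores of size $t$ is at most
$$\frac{\{C\lambda c\,(c^3p)^{1/8}\}^t}{t!}.$$
The expression in braces is $o(\lambda)$. Thus $E\{1_\Omega(W-1)\}\le e^{o(\lambda)}-1+o(1)$, and Jensen's inequality completes the proof. ∎

We use the lemmas in the following form. For fixed $s>1$, put
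$$U=\sum_{k\in V}f_s(x_k),\qquad \Xi=s\log W+\sum_kf_s(x_k+\delta)-U\ge0.$$
Then
$$\log\sum_{|S|\le m}B_S^s\le U+\Xi,\qquad \lambda^{-1}E(1_\Omega\Xi)\to\omega:=e^\delta F(s)-F_a(s).\tag{A.7}$$
We can make $\omega$ arbitrarily small by taking $\delta$ small and $a$ large.

### A.2. Proofs of Theorems 2–5

**Proof of Theorem 2.** Let $\mathcal X$ be a Poisson process on $\mathbb R$ with intensity $\lambda_0e^{-x}$. Give each finite $S\subset\mathcal X$ the weight $e^{2x(S)}$. By (3), the total weight $\prod_{x\in\mathcal X}(1+e^{2x})$ is finite almost surely. The weights are also almost surely distinct. Let $q$ be their normalized decreasing arrangement, and let $R$ be the position of the empty set.

Compare the actual weights $e^{2h(S)}$ with $e^{2x(S)}1\{S\subset V\}$, taking $s=2$ in (A.7). The latter weights sum to $e^U$, which is tight uniformly in $a$. By (A.2), (A.4), and Lemma 2(iii), $h(S)\ge x(S)-o_p(1)$ uniformly over $S\subset V$. By (A.2) and (A.7), the actual weights sum to at most $e^{U+\Xi}$ with probability tending to one.

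The $\ell^1$ distance between the two families is therefore at most $e^U(e^\Xi-1)+o_p(1)$. Models omitting a strong variable are negligible by (A.3). Sorting does not increase $\ell^1$ distance. Let $n\to\infty$, and then $\delta\to0$ and $a\to\infty$. By Lemma 2(iii), the sorted actual weights converge in distribution in $\ell^1$ to those of $\mathcal X$. The true model has weight one, and exactly one limiting weight equals one. Its position therefore converges jointly with the weights.

For (i), let $\mathcal Y=\{|x|:x\in\mathcal X\}$. This is a Poisson process on $(0,\infty)$ with intensity $\lambda_0(e^y+e^{-y})$. Identify the points of $\mathcal X$ with those of $\mathcal Y$. Given $\mathcal Y$, the signs are independent, and a point $y$ is positive with probability $e^{-2y}/(1+e^{-2y})$. Hence the set $\mathcal E$ of positive points satisfies
$$P(\mathcal E=J\mid\mathcal Y)=\frac{e^{-2y(J)}}{\prod_{y\in\mathcal Y}(1+e^{-2y})}\tag{A.8}$$
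for finite $J\subset\mathcal Y$. On the other hand, $x(S)=x(\mathcal E)-y(S\triangle\mathcal E)$. So $q$ is the decreasing arrangement of the numbers (A.8), and $R$ is the position of $J=\mathcal E$ among them. This proves (i).

For (ii), let $\Upsilon$ be an independent uniform variable. By (i), $\sum_{j<R}q_j+\Upsilon q_R$ is uniform. The randomized list covers the truth exactly when the finite-$n$ version of this quantity is at most $\rho$. The coverage statements follow, and tightness in $\ell^1$ gives $|\mathcal L_2|=O_p(1)$.

Next, $\max_Sh(S)=O_p(1)$, whereas $\sum_{k\in V}e^{x_k}$ converges in law to $\sum_{x\in\mathcal X,\,x>-a}e^x$. This last sum diverges almost surely as $a\to\infty$. Thus $P_1\to0$ in probability, and $|\mathcal L_1|\ge\rho/P_1\to\infty$. Part (iii) is proved in Appendix B. ∎

**Proof of Theorem 3.** Steps 1–3 use only (A1)–(A4) and $\lambda\to\infty$.

*Step 1: power sums.* Let $Z(s,t)=\sum_{|S|\le m'}e^{s\{h(S)+t|S|\}}$ and $Z(s)=Z(s,0)$. We claim that for $s>1$ and real $t$,
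$$\lambda^{-1}\log Z(s,t)\xrightarrow{\ p\ }e^tF(s).\tag{A.9}$$
Subtracting $2t$ from $c$ and from every $c_k$ multiplies $\lambda$ by $e^t+o(1)$. It preserves everything used in Lemmas 2 and 3. So it suffices to take $t=0$. The upper bound then follows from (A.2), (A.7), and Lemma 2(ii).

For the lower bound, draw $S\subset V$ by including each $k$ independently with probability $e^{sx_k}/(1+e^{sx_k})$. Put
$$u_k=\frac{z_ke^{sx_k}}{1+e^{sx_k}}1\{k\in V\},\qquad H=\tfrac12u'\Delta u.$$
On $\{|V|\le m'\}$, Jensen's inequality, (A.4), and (A.7) give
$$U-sH\le\log\sum_{S\subset V}e^{sh_0(S)}\le U+\Xi.\tag{A.10}$$
On that event, therefore, the negative part of $H$ satisfies $H_-\le\Xi/s$.

Since $\Gamma\succeq0$, we always have $H_-\le\|u\|^2/2\le Ac|V|$. The events $\{|V|>m'\}$ and $\Omega^c$ thus contribute $O(c\lambda^2/m)+o(1)=o(\lambda)$ to $EH_-$. Lemma 2(iv) gives $EH=o(\lambda)$. Hence $\limsup\lambda^{-1}E|H|\le2\omega/s$.

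By (A.2) and (A.10), $\log Z(s)\ge U-sH-2s\delta_n|V|$ with probability tending to one. Letting $\omega\to0$ proves (A.9).

*Step 2: total risk.* Let $M(t)=\max_S\{h(S)+t|S|\}$. Then
$$Z(2s,t)/Z(s,t)\le e^{sM(t)}\le Z(s,t).$$
Because $F(s)/s\to1$ as $s\to\infty$, (A.9) gives $M(t)/\lambda\to e^t$ in probability. By (A.3), with probability tending to one, $\hat\alpha=\alpha_1\cup\hat S$ for a maximizer $\hat S$ of $h$. For $t$ of either sign, $t|\hat S|\le M(t)-M(0)$. Letting $t\to0$ after $n\to\infty$ gives $|\hat S|/\lambda\to1$, and so $T_n/\lambda\to1$.

*Step 3: counting.* Let $\mu_s(S)=e^{sh(S)}/Z(s)$. For $\eta>0$ and small $t>0$,
$$\mu_s\{h>\lambda(F'(s)+\eta)\}\le\frac{Z(s+t)}{Z(s)}e^{-t\lambda(F'(s)+\eta)}\xrightarrow{\ p\ }0.$$
The lower tail is handled in the same way. Thus $h/\lambda$ concentrates at $F'(s)$ under $\mu_s$.

Let $N(v)=\#\{S:h(S)\ge v\}$. We claim that for $d>-1$,
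$$\lambda^{-1}\log N(-d\lambda)\xrightarrow{\ p\ }\varphi(d):=\min_{s>1}\{F(s)+sd\}.\tag{A.11}$$
The upper bound follows from $N(-d\lambda)\le Z(s)e^{sd\lambda}$.

For the lower bound, let $F'(s_*)=-d$. Take $s>s_*$ and $0<\eta<F'(s)+d$. All sets with $|h/\lambda-F'(s)|\le\eta$ are counted in $N(-d\lambda)$. With probability tending to one they have $\mu_s$-mass at least $1/2$, so they number at least $\frac12Z(s)e^{-s\lambda(F'(s)+\eta)}$. Let $\eta\downarrow0$ and then $s\downarrow s_*$.

Since $N$ is monotone and $\varphi$ is continuous, (A.11) also holds at random thresholds $-\lambda(d+o_p(1))$, and with strict inequality in the definition of $N$.

*Step 4: conclusions.* By (A.3), models omitting a strong variable affect neither these counts nor the limiting masses. The true model has $h=0$ and $\varphi(0)=\pi$, which proves (i).

For $s>1$, the last member of $\mathcal L_s$ has $h/\lambda\to F'(s)$. This limit is negative for $s<2$ and positive for $s>2$, and $\varphi(-F'(s))=F(s)-sF'(s)$. This proves (ii) and (iii) for $s>1$.

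Finally, the share of $\sum_jP_j^s$ carried by any initial segment is nondecreasing in $s$. Hence $\mathcal L_1\supset\mathcal L_s$. As $s\downarrow1$, $F(s)-sF'(s)\to\infty$, which settles $s=1$. ∎

**Proof of Theorem 4.** Put $D=K_2c/2$. By (A.2), the true model has $h(\alpha_2)=-D+O_p(1)$. By (A.3), with probability tending to one no model omitting a strong variable precedes it. Passing to subsequences, assume $D/\lambda\to d\in[0,\infty]$. If $d<\infty$, then $\lambda\to\infty$ and (A.11) applies.

Suppose $d=\infty$. The minimum in the theorem is then asymptotic to $D$, and $\log K\sim c/2$. For every $s>1$, (A.2) and (A.7) give
$$\log R_n\le\log Z(s)-sh(\alpha_2)=sD+O_p(\lambda).$$

For the lower bound, fix $M$ and let $J=\{k:z_k^2>M\}$. The correlation between functions of two jointly normal variables is at most the absolute correlation of the variables (Gebelein's inequality). Hence (A.5) gives $|J|/K\to P(\chi_1^2>M)>0$ in probability.

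By (A.2), every $S\subset J$ of size $K_2$ has $h(S)\ge-D+K_2M/(2\kappa)-C$. If $M$ is large, all these sets precede $\alpha_2$ with probability arbitrarily close to one. On that event $R_n\ge\binom{|J|}{K_2}$, whose logarithm is $(1+o_p(1))D$. ∎

**Proof of Theorem 5.** Put $x_k=(\xi_k^2-c)/2$ for $k\notin\alpha_0$ and $x_k=(c-\xi_k^2)/2$ for $k\in\alpha_0$. Models are ordered by $x(\alpha\triangle\alpha_0)$, and
$$\log\sum_Se^{sx(S)}=\sum_kf_s(x_k).$$
The $o(K)$ terms with $k\in\alpha_0$ are bounded. By the law of large numbers, this sum divided by $K$ tends to $F_c(s)=Ef_s\{(\chi_1^2-c)/2\}$. Likewise $T_n/K\to p$.

The function $F_c$ is strictly convex. Its derivative is $(1-c)/4<0$ at zero and is positive for large $s$. The argument for (A.11) therefore gives the limit $I(c)$. The calculation in Lemma 2(i) shows that $F_c(s)/p\to F(s)$ for $s>1$ as $c\to\infty$. By convexity, the minima converge to $F(2)=\pi$. ∎

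## APPENDIX B: The Tail of the Limiting Rank

We prove Theorem 2(iii). The event $R=1$ occurs when $\mathcal X$ has no positive points, which has probability $e^{-\lambda_0}$.

Let $t_j$ be the $j$th smallest finite subset sum of $\mathcal Y$, and put $\mathcal Z(s)=\prod_{y\in\mathcal Y}(1+e^{-sy})$. By (A.8),
$$P(R=j)=E\{e^{-2t_j}/\mathcal Z(2)\}.$$

*Upper bound.* For $s>1$ we have $je^{-st_j}\le\mathcal Z(s)$, so $P(R=j)\le j^{-2/s}E\mathcal Z(s)^2$. The Poisson product formula gives
$$\log E\mathcal Z(s)^2=\lambda_0\int_0^\infty(2e^{-sy}+e^{-2sy})(e^y+e^{-y})\,dy\le\frac{2\lambda_0}{s-1}+3\lambda_0.$$
Taking $s-1=\sqrt{\lambda_0/\log j}$ yields
$$P(R=j)\le j^{-2}\exp\{4\sqrt{\lambda_0\log j}+3\lambda_0\}.$$

*Lower bound.* Fix a small $\eta>0$ and let $t\to\infty$. Put
$$a=\log t,\qquad r=\lfloor\sqrt{\lambda_0t}\rfloor,\qquad I=\lfloor(t-ra)/\eta\rfloor-r.$$
With probability tending to one, every interval $(a+i\eta,a+(i+1)\eta]$, $i\ge0$, contains at least $(1-\eta)\lambda_0\eta e^{a+i\eta}+r$ points of $\mathcal Y$. Indeed, by Chebyshev's inequality the failure probabilities sum to $O(1/t)$.

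There are at least $I^{r-1}/(r-1)!$ nonnegative integer vectors $(i_1,\dots,i_r)$ with sum $I$. For each vector, choose distinct points from the corresponding intervals. Their sum is at most $t$, and each set arises at most $r!$ times. The number of subset sums not exceeding $t$ is therefore at least
$$\frac{I^{r-1}}{r!\,(r-1)!}\{(1-\eta)\lambda_0\eta\}^re^{t-(r+1)\eta}=\exp\big\{t+(2-O(\eta)-o(1))\sqrt{\lambda_0t}\big\},$$
by Stirling's formula.

Hence for every $\eta'>0$, with probability tending to one,
$$t_j\le\log j-(2-\eta')\sqrt{\lambda_0\log j}.$$
Since $\mathcal Z(2)<\infty$ almost surely, $P(R=j)$ is at least a positive constant times $j^{-2}\exp\{(4-2\eta')\sqrt{\lambda_0\log j}\}$ for all large $j$. ∎
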